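# Lifted covers without lifting: a short proof for mixed-integer bilinear knapsack sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Richard and Tawarmalani showed that, for a mixed-integer bilinear knapsack set with positive data, every cover whose largest weight is at least its excess generates a family of facet-defining inequalities. This family can be exponentially large. In this paper, we give a short, self-contained proof of their theorem, with a misprint in its statement corrected. Validity follows from one estimate and a counting argument, and the facet property follows from explicit points. The proof needs no formula for a perturbation function, no superadditivity criterion, no convex envelope and no lifting theorem. It also applies when weights outside the cover exceed the capacity. Finally, we reprove by a single explicit point that one of these inequalities is not implied by one round of aggregation-tightening cuts.

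**Keywords** Bilinear knapsacks · Cover inequalities · Facets · Sequence-independent lifting

**Mathematics Subject Classification** 90C11 · 90C26 · 90C57

## 1 Introduction

Lifting turns an inequality for a restriction of a feasible set into one for the whole set. When the perturbation function of the initial inequality is superadditive, the new coefficients can be computed independently of one another [3,8]. Richard and Tawarmalani [7] extended this method to nonlinear programs. Their central application, Theorem 30 of [7], describes lifted cover inequalities that define facets of the convex hull $PB$ of

$$B=\Big\{(x,y)\in\{0,1\}^n\times[0,1]^n \;\Big|\; \sum_{j\in N} a_jx_jy_j\le d\Big\},$$

where $N=\{1,\dots,n\}$, $d>0$ and $a_j>0$ for all $j\in N$.

The proof in [7] applies a sequence-independent lifting theorem (Propositions 14 and 15) twice. The first round produces a cover inequality (Propositions 23 and 24). For the second round, the perturbation function of that inequality is computed by exchange arguments (Proposition 26). It is then shown to be superadditive by a criterion quoted from [6] (Propositions 27 and 28), and a convex underestimator is built for it (Lemma 29).

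The closest earlier work concerns single-node flow sets. The substitution $z_j=a_j(x_j+y_j-1)$ gives the inequalities of [7] the form of the flow covers of Padberg et al. [5], as lifted by Gu et al. [3]. Marchand and Wolsey [4] treat related inequalities for knapsack sets with one continuous variable, and Chung et al. [2] connect bilinear covering sets with flow sets. The lifted inequalities in [2–4] are also obtained by computing a lifting function and analyzing it.

In this paper, we prove the final inequality directly. A perturbation function measures the slack that is forced by using a given amount of capacity. We instead ask how much capacity an item must use to contribute a given amount $t>0$ to the inequality. The answer is at least $t+D_{\lceil t/\mu\rceil}$, where $\mu$ is the excess of the cover and $D_k$ is the sum of the $k$ largest entries of a fixed nonnegative list. Such sums are evidently subadditive. This is superadditivity seen from the side of the inverse function, where it needs no case analysis. Counting with sums of largest cover weights goes back to Balas [1], and counting the cover variables that vanish is the usual way to verify an unlifted flow cover. Our contribution is to make this count handle all the lifted coefficients at once.

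In Sect. 2, we describe the inequalities. In Sect. 3, we prove that they define facets and match our statement with that of [7]. In Sect. 4, we revisit their strength. We conclude in Sect. 5.

## 2 Lifted cover inequalities

Let $C\subseteq N$ be a cover with excess $\mu$, that is, $\sum_{h\in C}a_h=d+\mu$ with $\mu>0$. Number the items so that $C=\{1,\dots,p\}$ and $a_1\ge\dots\ge a_p$. We write $r^+=\max\{r,0\}$ and split each cover weight as $a_h=m_h+e_h$, where

$$m_h=\min\{a_h,\mu\},\qquad e_h=(a_h-\mu)^+.$$

For integers $k\ge0$ and $1\le i\le p$, let

$$D_k=\sum_{h=1}^{\min\{k,p\}}e_h,\qquad W_i=\sum_{h=1}^i a_h-\mu,\qquad V_i=\sum_{h=1}^i m_h-\mu .$$

Then $W_i-V_i=D_i$ and $V_i\le(i-1)\mu$. The $e_h$ are nonnegative and nonincreasing, so any $k$ or fewer of them sum to at most $D_k$. Moreover,

$$D_k\le D_i+(k-i)e_{i+1}\qquad\text{for } k\ge 0,\ 1\le i<p, \tag{1}$$

$$D_k\le D_{k_1}+\dots+D_{k_r}\qquad\text{whenever } k\le k_1+\dots+k_r. \tag{2}$$

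For (1), note that the terms after the $i$th are at most $e_{i+1}$ and the others are at least $e_{i+1}$. For (2), divide the terms of $D_k$ into groups of sizes at most $k_1,\dots,k_r$.

**Definition 1** Let $j\in N\setminus C$. A pair $(\alpha_j,\beta_j)$ is *admissible* if it is $(0,0)$ or if, for some *index* $i\in\{1,\dots,p-1\}$ with $W_i<a_j$,

$$\alpha_j=V_i+\theta(a_j-W_i),\qquad \beta_j=\theta a_j,$$

where $b=\min\{a_{i+1},\,a_j-W_i\}$ and $\theta=\min\{1,\mu/b\}$.

Each choice of admissible pairs gives a *lifted cover inequality*

$$\sum_{h\in C}(m_hx_h+a_hy_h)+\sum_{j\in N\setminus C}(\alpha_jx_j+\beta_jy_j)\le\sum_{h\in C}(m_h+a_h)+\sum_{j\in N\setminus C}\beta_j-\mu. \tag{3}$$

We rewrite (3) as $\sum_{j\in N\setminus C}t_j\le\sigma$, where

$$t_j=\alpha_jx_j+\beta_j(y_j-1),\qquad \sigma=\sum_{h\in C}\big[m_h(1-x_h)+a_h(1-y_h)\big]-\mu .$$

We call $w_j=a_jx_jy_j$ the *load* of item $j\in N$. For a pair of index $i$, we have $\theta b=\min\{b,\mu\}$ and

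$$t_j=V_i+\theta(w_j-W_i)\qquad\text{when } x_j=1. \tag{4}$$

## 3 A direct proof of the facet theorem

### 3.1 Validity

We first bound the load of an item in terms of its contribution.

**Lemma 2** *Let $(\alpha_j,\beta_j)$ be admissible and let $(x_j,y_j)\in\{0,1\}\times[0,1]$. If $t_j>0$, then $w_j\ge t_j+D_k$, where $k=\lceil t_j/\mu\rceil$.*

*Proof* Since $t_j>0$, we have $x_j=1$ and the pair is nonzero, say of index $i$. Let $e=(b-\mu)^+$, so that $1/\theta=1+e/\mu$. We solve (4) for $w_j$ and use $t_j>(k-1)\mu$ and $V_i\le(i-1)\mu$ to obtain

$$w_j-t_j=D_i+\frac{t_j-V_i}{\mu}\,e\ \ge\ D_i+(k-i)e .$$

By (1), it suffices to check that $(k-i)e\ge(k-i)e_{i+1}$. If $b=a_{i+1}$, then $e=e_{i+1}$. Otherwise $b=a_j-W_i<a_{i+1}$, so $e\le e_{i+1}$. In this case (4) gives $t_j\le V_i+\theta b\le i\mu$, so $k\le i$. □

**Proposition 3** *For every cover and every choice of admissible pairs, (3) is valid for $B$.*

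*Proof* Let $(x,y)\in B$, and let $k$ be the number of $h\in C$ with $x_h=0$ and $a_h\ge\mu$. Let $J=\{j\in N\setminus C\mid t_j>0\}$ and $T=\sum_{j\in J}t_j$. It suffices to show that $T\le\sigma$.

Each of the $k$ counted items contributes at least $\mu$ to the sum in $\sigma$, so $\sigma\ge(k-1)\mu$. We may therefore assume that $T>(k-1)\mu$. Then $\sum_{j\in J}\lceil t_j/\mu\rceil\ge k$, and Lemma 2 and (2) give

$$\sum_{j\in J}w_j\ge T+D_k .$$

For $h\in C$, checking $x_h=0$ and $x_h=1$ shows that

$$m_h(1-x_h)+a_h(1-y_h)\ge a_h-w_h-e_h(1-x_h).$$

The term $e_h(1-x_h)$ can be nonzero only for the $k$ counted items. Summing over $C$ and using the knapsack constraint, we obtain

$$\sigma\ \ge\ d-\sum_{h\in C}w_h-D_k\ \ge\ \sum_{j\in J}w_j-D_k\ \ge\ T. \qquad\square$$

### 3.2 Facets

**Theorem 4** (Richard and Tawarmalani [7, Theorem 30]) *Let $C$ be a cover with $a_1\ge\mu$. For every choice of admissible pairs, (3) is facet-defining for $PB$.*

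*Proof* The set $B$ is a finite union of polytopes and contains the origin and all unit vectors. Hence $PB$ is a full-dimensional polytope. Call a point *tight* if it lies in $B$ and satisfies (3) at equality. By Proposition 3, it suffices to show that every affine function $f$ vanishing at all tight points is a multiple of $\sigma-\sum_jt_j$. After subtracting such a multiple, we may assume that $f$ does not involve $y_1$. We show that $f=0$.

Let $z$ be the point with $x_h=1$ on $C$, $x_j=0$ outside $C$, $y_1=1-\mu/a_1$, and all other $y$-coordinates equal to 1. Its total load is $d$, and $\sigma$ and all $t_j$ vanish at $z$. Thus $z$ is tight.

*Variables in the cover.* Given $h\in C$, modify $z$ by setting $y_1=1-(\mu-m_h)/a_1$, together with either $x_h=0$ or, if $h\ne1$, $y_h=1-m_h/a_h$. Each resulting point has $\sigma=0$ and total load at most $d$, so it is tight. Apart from $y_1$, it differs from $z$ in exactly one coordinate. Hence $f$ involves no variable of the cover.

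*Variables outside the cover.* Fix $j\in N\setminus C$, and keep the variables of all other items outside $C$ at $(0,1)$. At $z$, we have $(x_j,y_j)=(0,1)$. To show that $f$ involves neither $x_j$ nor $y_j$, it suffices to find two more tight points such that the three values of $(x_j,y_j)$ are not collinear.

If $(\alpha_j,\beta_j)=(0,0)$, take $z$ with $(x_j,y_j)$ changed to $(0,0)$ and to $(1,0)$.

Now suppose the pair has index $i$, so that $0\le W_i<W_i+b\le a_j$. Define $u$ by setting $x_1=\dots=x_i=0$, all other cover variables to 1, and $(x_j,y_j)=(1,W_i/a_j)$. Its total load is $d$ and $t_j=V_i=\sigma$, so $u$ is tight. To obtain a second point $v$, raise $y_j$ by $b/a_j$. This adds $b$ to the load and $\min\{b,\mu\}$ to $t_j$. Then lower $y_{i+1}$ by $b/a_{i+1}$ if $b\le\mu$, and set $x_{i+1}=0$ otherwise. Since $b\le a_{i+1}$, this removes at least $b$ from the load and adds $\min\{b,\mu\}$ to $\sigma$. Thus $v$ is tight.

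It follows that $f$ is constant, and $f(z)=0$ gives $f=0$. □

### 3.3 Comparison with the original statement

The proof is complete, and it remains only to translate notation. In [7], the coefficients are expressed through the perturbation function

$$P(w)=\min\Big\{\sigma \;\Big|\; \sum_{h\in C}a_hx_hy_h\le d-w,\ (x_h,y_h)\in\{0,1\}\times[0,1]\ \ \forall h\in C\Big\}.$$

They are defined for $a_j\le d$, using the breakpoints $W^j_i=W_i$ for $1\le i\le l_j$ and $W^j_{l_j+1}=a_j$, where $l_j$ is the number of $W_i$ that are at most $a_j$. Besides $(0,0)$, each interval $[W_i^j,W^j_{i+1}]$ of positive length gives the pair

$$\big(P(W_i^j)+s\,(a_j-W_i^j),\ s\,a_j\big),\qquad s=\frac{P(W^j_{i+1})-P(W^j_i)}{W^j_{i+1}-W^j_i}. \tag{5}$$

Since $W_p=d$, these intervals are exactly the intervals $[W_i,W_i+b]$ of Definition 1. Let $w$ be an endpoint of one of them. Any point feasible for $P(w)$ extends to a point of $B$ with $(x_j,y_j)=(1,w/a_j)$ and all remaining items at $(0,1)$. Proposition 3 and (4) then give $P(w)\ge V_i+\theta(w-W_i)$, and the points $u$ and $v$ show that equality holds. Hence $P(W_i)=V_i$ and $s=\theta$. The pairs (5) are therefore exactly the nonzero admissible pairs. Theorem 4 does not need the restriction $a_j\le d$.

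*Remark 5* The denominator in (5) is printed as $a_{i+1}$ in [7]. This agrees with (5) for $i<l_j$. For $i=l_j$ it is a misprint: the proof and Example 31 of [7] both use the slope in (5).

The correction loses no facet. Let $l=l_j\ge1$, and view each pair as a line in $w_j$, as in (4). Write $\theta_i$ for the slope of index $i$, with $\theta_0=0$ for the zero pair, and write $\theta'$ for the printed slope of index $l$. The lines with slopes $\theta_{l-1}$, $\theta'$ and $\theta_l$ all pass through $(W_l,V_l)$. We have $0\le\theta'<\theta_l$, except when $a_j=W_l$, in which case index $l$ is absent and $\theta'=0$.

If $\theta'<\theta_{l-1}$, then $l\ge 2$ and the point $u$ of index $l-1$ violates the printed inequality. Otherwise, the printed pair is a convex combination of admissible pairs. A valid printed inequality is thus a convex combination of inequalities from Theorem 4, and it defines a facet only if it is one of them.

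*Example 6* Consider the constraint $19x_1y_1+17x_2y_2+15x_3y_3+10x_4y_4\le20$ from [7], and the cover with weights 17 and 10. Here $\mu=7$, $W_1=10$ and $V_1=0$. The weight 19 has $b=9$ and $\theta=7/9$, which gives the pair $(7,133/9)$. The weight 15 has $b=5$ and $\theta=1$, which gives $(5,15)$. Together with the zero pairs, these yield the four facets of [7, Example 31]. The printed denominator would multiply the two pairs by $9/10$ and $1/2$. □

## 4 Strength of the inequalities

The closure result of [7] also has a short proof, which is independent of Sect. 3. Let

$$RLB=\Big\{(x,y)\in[0,1]^{2n} \;\Big|\; \sum_{j\in N}a_j(x_j+y_j-1)^+\le d\Big\}.$$

An *aggregation-tightening cut* is a linear inequality valid for $H\cap(\{0,1\}^n\times[0,1]^n)$, where $H$ is some closed halfspace containing $RLB$. The points $r^1$ and $r^2$ below are instances of those in [7, Proposition 36]. The additional ingredient is the point $\bar r$.

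**Theorem 7** ([7, Theorem 39]) *There is a set $B$ with $n=3$ and a lifted cover inequality for it that is not implied by the family of all aggregation-tightening cuts.*

*Proof* Take $a=(3,3,4)$, $d=5$ and $C=\{1,2\}$. The admissible pair $(\alpha_3,\beta_3)=(1,2)$ gives

$$x_1+x_2+x_3+3y_1+3y_2+2y_3\le9, \tag{6}$$

which is also the lifted clique inequality (30) of [7]. The midpoint of $r^1=(1,0,1;1,1,\tfrac58)$ and $r^2=(1,1,0;1,1,\tfrac58)$ lies in $RLB$. Any halfspace $H\supseteq RLB$ therefore contains $r^1$ or $r^2$. It also contains $s^1=(0,1,0;1,1,1)$ and $s^2=(0,0,1;1,1,1)$, which lie in $RLB$. Hence every aggregation-tightening cut holds at

$$\bar r=\tfrac12(r^1+s^1)=\tfrac12(r^2+s^2)=\big(\tfrac12,\tfrac12,\tfrac12;1,1,\tfrac{13}{16}\big).$$

At $\bar r$, the left-hand side of (6) equals $9+\tfrac18$. □

## 5 Conclusion

We have proved the lifted cover theorem of [7] from one load estimate, one count and a list of tight points. Lifting remains the method by which the coefficients were discovered, but it is not needed to verify them. It would be interesting to know which other lifted inequalities become as easy to check when their perturbation functions are inverted.
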